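\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\tot}{\mathfrak{S}}
\newcommand{\LP}{\mathsf{LP}}
\DeclareMathOperator{\nnz}{nnz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Approximating $\ell_p$ Sensitivities by Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
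\maketitle

\begin{abstract}
The $\ell_p$ sensitivity of a row of an $n\times d$ matrix $\mA$ is the largest
share of $\|\mA\vx\|_p^p$ that the row can account for. Padmanabhan, Woodruff,
and Zhang proved that about $n/\alpha$ sensitivity computations suffice to
estimate all $n$ sensitivities, up to a factor $O(\alpha^{p-1})$ and an additive
error of $O(\alpha^p)$ times their average.

We give a simpler proof, based on the triangle inequality and the pigeonhole
principle. It needs no random partition, no tail inequality, and no median trick.
It treats all $p\geq1$ at once and improves the factor $O(\alpha^{p-1})$ to $2$.
We also give short proofs of the companion results on the total and the maximum
sensitivity. For the total $\ell_1$ sensitivity, our main lemma reduces the number
of sensitivity computations from about $\sqrt d$ to $\mathrm{polylog}(n)$.
\end{abstract}

\section{Introduction}
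A regression problem with far more datapoints than features is usually solved on
a weighted sample of the data. A uniform sample can miss the few points that
determine the answer, so one samples by importance instead. The
\emph{sensitivity} of a point~\cite{LS10}, the largest fraction of the loss it
can contribute, is a natural measure of importance with provable sampling
guarantees.

The drawback is that computing one sensitivity is itself a regression problem.
Padmanabhan, Woodruff, and Zhang~\cite{PWZ23} showed how to estimate all $\ell_p$
sensitivities, their sum, and their maximum while solving far fewer than $n$ such
problems. This paper simplifies the proofs of these results.

\subsection{Our contributions}
\begin{definition}[$\ell_p$ sensitivities]
Let $p\geq1$, and let $\mA\in\R^{n\times d}$ have rank $d$ and rows
$\va_1,\dots,\va_n$. Its $\ell_p$ sensitivities and its total $\ell_p$
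sensitivity are
\[
\sigma_p(\va_i):=\max_{\vx\neq\mathbf 0}\frac{|\va_i^\top\vx|^p}{\|\mA\vx\|_p^p},
\qquad
\tot_p(\mA):=\sum_{i=1}^n\sigma_p(\va_i).
\]
\end{definition}
As in~\cite{PWZ23}, $\LP(m,d,p)$ is the time needed to approximate one
sensitivity of an $m\times d$ matrix within a prescribed constant factor. We take
$m=\Otil(d^{\max(1,p/2)})$, the size of the subspace embedding used there and
here. For $p=1$ this time is $\Otil(d^\omega)$.

\paragraph{(1) All sensitivities.}
The main theorem of~\cite{PWZ23} (Theorem~1.3, formally Theorems~3.1 and~C.1)
computes estimates that lie between $\sigma_p(\va_i)$ and
$O(\alpha^{p-1}\sigma_p(\va_i)+\frac{\alpha^p}{n}\tot_p(\mA))$. We prove it in
the following stronger form.

\begin{theorem}[Estimating all sensitivities; informal version of
Theorem~\ref{thm:all}]
In time $\Otil(\nnz(\mA)+\frac n\alpha\LP(m,d,p))$ one can compute estimates that
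lie between $\sigma_p(\va_i)$ and
$2\max\{\sigma_p(\va_i),\frac{\alpha^p}{n}\tot_p(\mA)\}$.
\end{theorem}

The proof in~\cite{PWZ23} partitions the rows at random and scores each block by
the sensitivities of randomly signed sums of its rows. It bounds the expected
sensitivity of the rows that share a block with $\va_i$, applies Markov's
inequality, and amplifies by taking medians. For $p>1$ it repeats the argument
with H\"older's inequality inside each block, which costs the factor
$\alpha^{p-1}$.

We keep the signed sums, and replace the rest by one rule: \emph{cut the $k$
highest-scoring blocks in half, and accept the scores of the others.} A block is
accepted only if it is a single row or if $k$ disjoint blocks score at least as
much. In either case its score is small enough, whatever the signs were.
Probability enters only in the lower bound, as the chance that $r$ fair coins all
land the wrong way.

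\paragraph{(2) Total and maximum sensitivity.}
We derive the other two algorithmic theorems of~\cite{PWZ23} (Theorems~1.4
and~1.5, formally Theorems~3.5, 3.7, and~C.2) from one comparison of
$\|\mA\vx\|_p$ with a Euclidean norm, which we prove in full.

\begin{theorem}[Estimating the sum and the maximum; informal version of
Theorems~\ref{thm:sum}, \ref{thm:max}, and~\ref{thm:sumone}]
The total sensitivity can be approximated within $1+O(\gamma)$ using
$O(\gamma^{-2}d^{|1-p/2|})$ sensitivity computations, and using
$\Otil(\gamma^{-2})$ of them if $p=1$. The maximum sensitivity can be approximated
within $O(d^{|1-p/2|})$ using none.
\end{theorem}

The original proofs also rely on lower bounds for the total
sensitivity~\cite{WY23b} and on $\ell_\infty$ subspace embeddings~\cite{WY22}.
We need neither. We do not revisit the hardness reduction or the experiments
of~\cite{PWZ23}.

\subsection{Related work}
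The only earlier proof of the main theorem that we know is the original one. The
signed sums, and the observation that one of the two signs of a row avoids
cancellation, come from that proof. Testing groups and refining the suspicious
ones goes back to Dorfman~\cite{Dor43}, and our search is a variant of the dyadic
search for heavy hitters~\cite{CM05}. Sketches for sums of norms appear
in~\cite{ADIW09,AKO11}. Appendix~\ref{app:sum} uses the recursion of Braverman
and Ostrovsky~\cite{BO10}, which keeps the heavy items and subsamples the others.

The Euclidean comparison (Lemma~\ref{lem:euclid}) is not a new idea. It goes back
to Lewis~\cite{Lew78}, and Woodruff and Yasuda~\cite{WY22} developed such
arguments for one-sided Lewis weights. Two-sided bounds on sensitivities by exact
Lewis weights are due to Chen and Derezi\'nski~\cite[Theorem~2.1]{CD21} for
$p\leq2$, with a simpler proof in~\cite{MO23}, and to
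Padmanabhan~\cite[Proposition~1.7]{Pad26} for $p>2$. The last paper also deduces
the factor $d^{p/2-1}$ for the maximum sensitivity. We use one-sided weights
because they can be computed in time $\Otil(\nnz(\mA)+d^\omega)$ for every $p$.

\section{Notation and preliminaries}\label{sec:prelim}
We fix $p\geq1$ and allow implicit constants to depend on it. The notation
$\Otil$ hides factors $n^{o(1)}$, and $\nnz(\mA)$ counts the nonzero entries of
$\mA$. ``With high probability'' means with probability at least $1-n^{-C}$, for
any desired constant $C$; we assume $n\geq2$. Zero rows have sensitivity zero and
are set aside. This is harmless, since our proofs use $n$ only as an upper bound
on the number of rows.

\paragraph{Sensitivities are powers of a norm.}
For $\vv\in\R^d$ and a matrix $\mB$ of full column rank $d$, let
$\sigma_p^{\mB}(\vv):=\max_{\vx\neq\mathbf0}|\vv^\top\vx|^p/\|\mB\vx\|_p^p$. Then
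\begin{equation}\label{eq:norm}
\|\vv\|_*:=\sigma_p^{\mA}(\vv)^{1/p}=\max_{\|\mA\vx\|_p=1}|\vv^\top\vx|
\end{equation}
is a norm, the dual of $\vx\mapsto\|\mA\vx\|_p$, and
$\sigma_p(\va_i)=\|\va_i\|_*^p$.

\paragraph{Leverage scores and Lewis weights.}
The leverage scores of a matrix $\mC$ with rows $\mathbf c_i$ are
$\tau_i(\mC):=\mathbf c_i^\top(\mC^\top\mC)^{-1}\mathbf c_i
=\max_{\|\mC\vx\|_2=1}(\mathbf c_i^\top\vx)^2$. With high probability, all of
them can be approximated within a constant factor in time
$\Otil(\nnz(\mC)+d^\omega)$~\cite{CLM15}. We use this and the next fact only in
Sections~\ref{sec:sum} and~\ref{sec:max}.

\begin{fact}[One-sided Lewis weights]\label{fact:weights}
In time $\Otil(\nnz(\mA)+d^\omega)$ one can compute, with high probability, a
positive diagonal matrix $\mW=\mathrm{diag}(w_1,\dots,w_n)$ with
$\sum_iw_i=O(d)$ and $\tau_i(\mW^{1/2-1/p}\mA)\leq w_i$ for all $i$.
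\end{fact}

For $p>2$ this is~\cite[Theorem~5.3.1]{Lee16} or~\cite[Lemma~2.5]{JLS22}. For
$p\leq2$, Cohen and Peng~\cite{CP15} approximate within a factor $2$ the Lewis
weights, for which $\tau_i=w_i$ and $\sum_iw_i=d$. Eight times their output
suffices: the approximation changes each $\tau_i$ by a factor of at most $4$, and
a common scaling does not change it.

\paragraph{Subspace embeddings.}
We use embeddings only to make each sensitivity computation cheap.

\begin{fact}[{\cite{CP15}, \cite[Theorem~1.3 and Appendix~A]{WY23a}}]
\label{fact:embed}
For $\varepsilon\in(0,1)$, in time $\Otil(\nnz(\mA)+d^\omega)$ one can compute a
matrix $\mB$ of $\Otil(\varepsilon^{-2}d^{\max(1,p/2)})$ rescaled rows of $\mA$
such that, with high probability,
$\|\mB\vx\|_p=(1\pm\varepsilon)\|\mA\vx\|_p$ for all $\vx$.
\end{fact}

\paragraph{The cost of one sensitivity computation.}
An \emph{evaluation at accuracy $1+\gamma$} takes $\vv$ and returns a number
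between $\sigma_p^{\mA}(\vv)$ and $(1+\gamma)\sigma_p^{\mA}(\vv)$. By
Fact~\ref{fact:embed},
$\sigma_p^{\mB}(\vv)=(1\pm O(\varepsilon))\sigma_p^{\mA}(\vv)$ for all $\vv$
simultaneously. So once $\mB$ is built, an evaluation at constant accuracy costs
$\Otil(\LP(m,d,p))$, even if $\vv$ is chosen adaptively.\footnote{If the routine
accepts only rows of its input, append the row $\lambda\vv$ to $\mB$. Its
sensitivity is $s/(1+s)$, where $s=\lambda^p\sigma_p^{\mB}(\vv)$. All our queries
have $\sigma_p^{\mB}(\vv)\leq\mathrm{poly}(n)$, so
$\lambda=\varepsilon/\mathrm{poly}(n)$ puts this within a factor $1+\varepsilon$
of $s$.} We analyze our algorithms as if all evaluations were correct, which holds
with high probability. Like~\cite{PWZ23}, we absorb the $d^\omega$ term of the
preprocessing into $\LP(m,d,p)$.

For $p=1$ and $\vv\neq\mathbf 0$, the quantity
$1/\sigma_1^{\mB}(\vv)=\min\{\|\mB\vx\|_1:\vv^\top\vx=1\}$ is the value of a
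linear program with $O(m)$ variables and constraints. After a change of basis and
a scaling, $\mB$ has orthonormal columns and $\vv=\mathbf e_1$. The value is then
at least $1$, so small additive error suffices. Such programs are solved to
inverse polynomial error in time $\Otil(m^\omega)$~\cite{CLS21}, which gives
$\LP(m,d,1)=\Otil(d^\omega)$. Here, as in~\cite{PWZ23}, one exponent $\omega$
serves for both matrix multiplication and this solver; $\omega=2.38$ is valid.

\section{Approximating sensitivities, their sum, and their maximum}
Algorithm~\ref{alg:halve} estimates the lengths of $n$ vectors in an arbitrary
norm. It scores each block of vectors by a number that lies between their largest
length and, up to a constant, their total length. Few disjoint blocks can have a
large score, so we can afford to refine all that do.

\begin{algorithm}[ht]
\caption{\textbf{Approximating All Norms by Halving}}\label{alg:halve}
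\begin{algorithmic}[1]
\Statex \textbf{Input:} Vectors $\vv_1,\dots,\vv_n$, integers $k,r\geq1$, and a
routine $\nu$ with $\|\vv\|\leq\nu(\vv)\leq c\|\vv\|$
\Statex \textbf{Output:} Estimates $y_1,\dots,y_n$ of $\|\vv_1\|,\dots,\|\vv_n\|$
\State Start with the single block $\{1,\dots,n\}$
\While{there are blocks}
\State Score each block $I$ by $g(I)$, the largest
$\nu(\sum_{j\in I}\pm\vv_j)$ over $r$ fresh draws of random signs
\State Select the $k$ highest-scoring blocks of size at least two (all of them,
if there are fewer)
\State Retire each unselected block $I$, setting $y_i=g(I)$ for all $i\in I$
\State Cut each selected block into two halves whose sizes differ by at most one
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
Let $T=\sum_j\|\vv_j\|$. Algorithm~\ref{alg:halve} makes $O(kr\log n)$ calls to
$\nu$, and with probability at least $1-2n\cdot2^{-r}$,
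\[
\|\vv_i\|\leq y_i\leq c\max\{\|\vv_i\|,\,T/k\}\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
There are at most $1+\lceil\log_2n\rceil$ rounds, each with at most $2k$ disjoint
blocks. This bounds the number of calls.

For the upper bound, the triangle inequality gives
$g(I)\leq c\sum_{j\in I}\|\vv_j\|$. Suppose that $i$ retires in the block $I$. If
$I=\{i\}$, then $y_i\leq c\|\vv_i\|$. Otherwise $k$ disjoint blocks each scored
at least $y_i$, and summing their scores gives $ky_i\leq cT$.

For the lower bound, let $\vv_j$ be a longest vector in a block $I$. Fix the signs
of the other vectors, and call their signed sum $\vz$. Since
\[
\|\vz+\vv_j\|+\|\vz-\vv_j\|\geq2\|\vv_j\|,
\]
one of the two signs of $\vv_j$ gives a sum of length at least $\|\vv_j\|$. Hence
$g(I)<\|\vv_j\|$ with probability at most $2^{-r}$, whatever happened in earlier
rounds. The blocks form a binary tree with fewer than $2n$ nodes, and a union
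bound finishes the proof.
\end{proof}

\begin{theorem}\label{thm:all}
Let $p\geq1$ and $1\leq\alpha\leq n$. In time
$\Otil(\nnz(\mA)+\frac n\alpha\LP(m,d,p))$ one can compute
$\widetilde\sigma\in\R_{\geq0}^n$ such that, with high probability,
\[
\sigma_p(\va_i)\leq\widetilde\sigma_i\leq
2\max\Big\{\sigma_p(\va_i),\ \frac{\alpha^p}{n}\tot_p(\mA)\Big\}
\qquad\text{for all }i.
\]
For $p=1$ the time is $\Otil(\nnz(\mA)+\frac n\alpha d^\omega)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:halve} to the rows of $\mA$ in the norm~\eqref{eq:norm},
with $k=\lceil n/\alpha\rceil$ and $r=\Theta(\log n)$. Let $\nu$ be the $p$th
root of an evaluation at accuracy $2$, so that $c^p=2$, and return
$\widetilde\sigma_i=y_i^p$. The bounds follow because, by convexity,
\[
\Big(\frac Tk\Big)^p\leq\alpha^p\Big(\frac1n\sum_j\|\va_j\|_*\Big)^p
\leq\frac{\alpha^p}{n}\sum_j\|\va_j\|_*^p=\frac{\alpha^p}{n}\tot_p(\mA).
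\]
The algorithm builds one embedding and makes $O(k\log^2n)$ evaluations. It forms
the signed sums of each round in $r$ passes over $\mA$. This gives the runtime.
\end{proof}

\begin{remark}
This completes the proof of the main theorem. The price of halving is
$O(\log n)$ adaptive rounds, and so one more logarithmic factor inside $\Otil$.
The queries of~\cite{PWZ23} can all be made in parallel.
\end{remark}

\subsection{Estimating the sum of $\ell_p$ sensitivities}\label{sec:sum}
The two companion results follow from crude multiplicative estimates, which
require no evaluations.

\begin{lemma}\label{lem:euclid}
For some $K=O(d^{|1-p/2|})$, in time $\Otil(\nnz(\mA)+d^\omega)$ one can compute
$q_1,\dots,q_n$ such that, with high probability,
$\sigma_p(\va_i)\leq q_i\leq K\sigma_p(\va_i)$ for all $i$.
\end{lemma}
\begin{proof}
Take $\mW$ from Fact~\ref{fact:weights}. Put $D=\sum_iw_i$,
$\mC=\mW^{1/2-1/p}\mA$, and
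\[
u_i:=\max_{\|\mC\vx\|_2=1}|\va_i^\top\vx|^p
=w_i^{1-p/2}\,\tau_i(\mC)^{p/2}\leq w_i.
\]
Fix $\vx$ with $\|\mC\vx\|_2=1$, and let $f_j=w_j^{-2/p}(\va_j^\top\vx)^2$. Then
$f_j\in[0,1]$, $\sum_jw_jf_j=1$, and $\sum_jw_jf_j^{p/2}=\|\mA\vx\|_p^p$. For
$p\leq2$, the bound $f_j\leq f_j^{p/2}$ and Jensen's inequality give
\[
1\leq\|\mA\vx\|_p^p\leq D\Big(\frac1D\sum_jw_jf_j\Big)^{p/2}=D^{1-p/2}.
\]
For $p\geq2$ both inequalities reverse. Dividing $|\va_i^\top\vx|^p$ by
$\|\mA\vx\|_p^p$ and maximizing over $\vx$, we see that $\sigma_p(\va_i)$ lies
between $u_i$ and $D^{p/2-1}u_i$. Now let $q_i$ be a constant-factor overestimate
of $\max\{1,D^{p/2-1}\}u_i$, computed from approximate leverage scores of $\mC$.
\end{proof}

We now use importance sampling, as~\cite{PWZ23} does.

\begin{theorem}\label{thm:sum}
Let $\gamma\in(0,1)$. With $O(\gamma^{-2}d^{|1-p/2|})$ evaluations at accuracy
$1+\gamma$, one can compute $\widehat s$ such that
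$\tot_p(\mA)\leq\widehat s\leq(1+O(\gamma))\tot_p(\mA)$ with probability at least
$0.99$. For constant $\gamma$, the time is
$\Otil(\nnz(\mA)+\gamma^{-2}d^{|1-p/2|}\LP(m,d,p))$.
\end{theorem}
\begin{proof}
Write $\tot=\tot_p(\mA)$ and $Q=\sum_iq_i\leq K\tot$. Draw $i$ with probability
$q_i/Q$, and let $X=Q\sigma_p(\va_i)/q_i$. Then $\E X=\tot$ and
$0\leq X\leq K\tot$, so $\mathrm{Var}(X)\leq K\tot^2$. By Chebyshev's inequality,
the mean of $\lceil800K/\gamma^2\rceil$ independent copies is
$(1\pm\gamma/2)\tot$ with probability at least $0.995$. Compute this mean with
evaluations in place of the exact sensitivities, and divide it by $1-\gamma/2$.
\end{proof}

\begin{remark}
Constant $\gamma$ is the setting of Theorem~1.4 and Algorithm~2 of~\cite{PWZ23}.
Their Theorem~3.5 is worded for all $\gamma\in(0,1)$, but its proof uses a
constant-accuracy embedding. Our count of evaluations holds for every $\gamma$.
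As $\gamma\to0$, each evaluation needs Fact~\ref{fact:embed} with
$\varepsilon=\Theta(\gamma)$, and we do not claim that it still costs
$\LP(m,d,p)$.
\end{remark}

\subsection{Estimating the maximum $\ell_p$ sensitivity}\label{sec:max}
\begin{theorem}\label{thm:max}
In time $\Otil(\nnz(\mA)+d^\omega)$ one can compute $\widehat s$ such that, with
high probability,
\[
\max_i\sigma_p(\va_i)\leq\widehat s\leq O(d^{|1-p/2|})\max_i\sigma_p(\va_i).
\]
\end{theorem}
\begin{proof}
Return $\max_iq_i$, with $q_i$ from Lemma~\ref{lem:euclid}.
\end{proof}
Since $|1-p/2|\leq p/2$ for $p\geq1$, this implies Theorems~3.7 and~C.2
of~\cite{PWZ23}. These give the factor $O(d^{p/2})$, and for $p=1$ take time
$\Otil(\nnz(\mA)+d^{\omega+1})$.

\appendix
\section{Estimating the sum of $\ell_1$ sensitivities by halving}\label{app:sum}
The longest proof in~\cite{PWZ23} is that of Theorem~B.1, a recursive estimator
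for $\tot_1(\mA)$. Lemma~\ref{lem:halve} gives a short replacement, which for
constant $\gamma$ lowers the term $d^{\omega+1/2}$ in the runtime to $d^\omega$.
Nothing above depends on this appendix.

\begin{theorem}\label{thm:sumone}
For $p=1$, the guarantee of Theorem~\ref{thm:sum} can be achieved with
$O(\gamma^{-2}\log^4n)$ evaluations. For constant $\gamma$, the time is
$\Otil(\nnz(\mA)+d^\omega)$.
\end{theorem}
\begin{proof}
Let $L=\lceil\log_2n\rceil$ and $k=\lceil10^4L/\gamma^2\rceil$. If $k\geq n$,
evaluate every row. Otherwise, start with the list of rows and repeat the
following step $L$ times. Run Algorithm~\ref{alg:halve} on the list in the norm
$\|\cdot\|_*$, with $c=2$ and with $r=O(\log n)$ chosen so that it fails with
probability at most $1/k$. Keep the $k$ vectors with the largest estimates (all
of them, if there are fewer). Delete or double each other vector, according to
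independent fair coins.

Let $T$ and $T'$ be the total norm of the list before and after a step. Given the
set $H$ of kept indices, $T'$ has mean $T$ and variance
$\sum_{i\notin H}\|\vv_i\|_*^2\leq T^2$. At most $k$ vectors have norm above
$T/k$, so at most $k$ estimates exceed $2T/k$. Hence, if
Algorithm~\ref{alg:halve} succeeds, then $\|\vv_i\|_*\leq y_i\leq2T/k$ for all
$i\notin H$, and the variance is at most $2T^2/k$. Conditioned on the list before
the step, we therefore have $\E T'=T$ and $\E(T')^2\leq(1+3/k)T^2$.

It follows that the total norm of the final list has mean $\tot=\tot_1(\mA)$ and
variance at most $(e^{3L/k}-1)\tot^2\leq6\cdot10^{-4}\gamma^2\tot^2$. By
Chebyshev's inequality, it is $(1\pm\gamma/2)\tot$ with probability at least
$0.997$. A step turns a list of length $N$ into one of expected length at most
$k+N/2$. So the final list has expected length at most $2k+1$, and length at most
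$1000(2k+1)$ with probability at least $0.999$; abort if it is longer. Evaluate
its vectors at accuracy $1+\gamma$, add the results, and divide by $1-\gamma/2$.
Each of the $L$ steps makes $O(k\log^2n)$ evaluations and $O(\log^2n)$ passes
over the list, which gives the stated cost.
\end{proof}

Only the last $O(k)$ evaluations need accuracy $1+\gamma$. Normalized as in
Section~\ref{sec:prelim}, each is an $\ell_1$ regression problem with
$M=\Otil(d/\gamma^2)$ rows and bounded entries. The solver of~\cite{BLL21} handles
such a problem to inverse polynomial error in time $\Otil(Md+d^{2.5})$. For every
$\gamma\geq1/\mathrm{poly}(n)$, the total time is therefore
\[
\Otil\big(\nnz(\mA)+\gamma^{-2}(d^\omega+d^{2.5})+\gamma^{-4}d^2\big).
\]
This is within the bound
$\Otil(\nnz(\mA)+\gamma^{-2}d^\omega\max\{\sqrt d,\gamma^{-2}\})$
of~\cite[Theorem~B.1]{PWZ23}.

\end{document}
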